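\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fM}{\mathcal{M}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fQ}{\mathcal{Q}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\operatorname{relrk}}

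\title{Depth Is Necessary for Exponential Convergence of DeepONet\\ on Nonlinear Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a DeepONet must be deep in order to approximate the solution operator of a given nonlinear partial differential equation (PDE) efficiently, and we prove lower bounds at every fixed depth. Consider a periodic PDE with polynomial nonlinearity and analytic source terms near a constant state. Write $N=\log(1/\eps)$. A tanh branch network of depth $O(\log N)$ and size $N^{O(1)}$ reaches accuracy $\eps$. Under an explicit condition on the quadratic part of the equation, a branch network with $L$ hidden layers needs size at least $N^{(\log N)^{2^{-L-1}}}$, which is superpolynomial in $N$ for every $L$. The Allen--Cahn, Burgers and Navier--Stokes equations satisfy the condition. The lower bound holds in mean square and covers tanh, GELU, ReLU and other standard activations, exponentially large weights, and general linear encoders and trunks. It assumes no conjecture from complexity theory. For monotone semilinear elliptic equations, it follows that bounded depth gives exponential decay of the physics-informed loss if and only if the equation is linear.
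\end{abstract}

\section{Introduction}

A neural network can be trained to represent one solution of a PDE, or to represent the map from the data of the PDE to its solution. The second task is called operator learning. For an equation
\begin{equation}\label{PDE}
\fL u=f,
\end{equation}
the target is the solution operator $\fG_*:f\mapsto u$. DeepONet \cite{chen,lu} approximates it by
\begin{equation}\label{net}
\fG(f)(y)=\sum_{j=1}^p\underbrace{\fB_j(\fD f)}_{\text{branch}}\;\underbrace{\fT_j(y)}_{\text{trunk}},
\end{equation}
where the encoder $\fD$ takes finitely many linear measurements of $f$. In physics-informed training \cite{wang}, the parameters are fitted to the residual of Eq.~\eqref{PDE}.

The original branch network of \cite{chen} has one hidden layer. Yang \cite{yang} asked whether deeper branch and trunk networks approximate better for nonlinear PDEs, and argued that depth belongs in the branch. His theoretical evidence is an upper bound that improves with the depth of the branch. To show that depth is needed, one must prove a lower bound for the same equation at smaller depth. This is our first question.

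\textbf{Q1:} Is there an accuracy that deep DeepONets attain for a standard nonlinear PDE, and that no DeepONet of fixed depth and comparable size attains?

The question is delicate for smooth activations such as tanh, which are the usual choice in physics-informed training. In a fixed finite dimension, tanh networks with one or two hidden layers already approximate analytic functions at an exponential rate \cite{mhaskar,deryck}. Solution operators of well-posed polynomial PDEs are analytic, so they have none of the rapid oscillations on which classical depth separations rest.

We show that the answer to Q1 is yes. Say that a family of DeepONets \emph{converges exponentially} if it reaches error $\eps$ with size polynomial in $\log(1/\eps)$. For analytic source terms, depth $O(\log\log(1/\eps))$ gives exponential convergence. For the equations considered here, no bounded depth does.

\textbf{Q2:} Can a richer trunk, or a richer encoder, replace depth in the branch?

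The answer is no. Our lower bound allows arbitrary square-integrable trunk functions and arbitrary linear measurements, including derivatives of $f$, subject only to an exponential bound on their magnitude. Our upper bound uses grid values of $f$ and one sine neuron for each trunk function.

The obstruction is algebraic. A source term with many small, localized pieces creates a sequence of scatterers for the linearized equation. We arrange the scatterers so that a high-order derivative of $\fG_*$ is exactly an iterated product of large matrices. A rank argument of Limaye, Srinivasan and Tavenas \cite{lst} prevents the derivatives of a small network of fixed depth from having this form.

\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:pre} defines the equations and the networks. Section~\ref{sec:upper} gives the upper bound for deep branch networks, which uses standard tools. Section~\ref{sec:lower} contains the main result, Theorem~\ref{lower}, and the three propositions behind it. The principal new step is Proposition~\ref{pde}, which finds iterated matrix products inside the solution operator of a fixed scalar PDE. Proposition~\ref{jet} turns an approximation in mean square into an approximation of derivatives, even when the weights are exponentially large. Proposition~\ref{rank} adapts the argument of \cite{lst} to neural networks. Section~\ref{sec:con} states what remains open. Proofs not given in the main text are in the appendix.

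\subsection{Related works}

\textbf{Function Learning:} Exponential separations between one and two hidden layers are proved in \cite{eldan,safran}. Telgarsky \cite{tel16} separates larger depths using highly oscillatory targets. For ReLU, counting linear pieces rules out exponential convergence at fixed depth \cite{yarotsky}. That argument applies even to $x\mapsto x^2$ and fails for tanh. Rolnick and Tegmark \cite{rolnick} use Taylor coefficients to bound from below the size of smooth networks with one hidden layer, and Cohen, Sharir and Shashua \cite{cohen} use ranks of flattened tensors for networks built from sums and products. At constant accuracy, separations beyond depth four for benign targets would settle open problems on Boolean circuits \cite{vardi}. We work at high accuracy, where that barrier does not apply. Our reduction to rational functions follows an idea of \cite{tel17}.

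\textbf{Operator Learning:} Exponential convergence of deep operator networks is known for linear elliptic equations with analytic coefficients \cite{marcati}, and the emulation of spectral solvers is a common route to upper bounds \cite{kovachki}. Bounds based on Barron regularity appear in \cite{cao}. The lower bounds of Lanthaler and Stuart \cite{ls} concern the worst operator in a smoothness class; see \cite{bfn} for related statistical results. Schaeffer \cite{schaeffer} proves lower bounds over classes of semilinear equations when the weights depend continuously on the nonlinearity. We know of no earlier lower bound for a specific PDE that excludes exponential convergence for smooth activations at every fixed depth.

\textbf{Algebraic Circuits:} The method of partial derivatives is due to Nisan and Wigderson \cite{nw}. The paper \cite{lst} used groups of variables of unequal sizes to obtain the first superpolynomial lower bounds for arithmetic circuits of every constant depth in characteristic zero. We take both the rank estimate and the hard tensor from that paper, and we reprove what we need. Computation by commutators goes back to Barrington \cite{barrington} and Ben-Or and Cleve \cite{benor}, and an approximate version for $2\times2$ matrices is in \cite{biz}. Probing a nonlinear PDE through mixed derivatives in several sources is a technique from inverse problems \cite{klu}.

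\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\textbf{1}. We write $\sT^d=\sR^d/\sZ^d$ and $y=(y_1,y')$. For $\xi\in\sZ^d$, let $|\xi|=\max_i|\xi_i|$. Logarithms are natural unless a base is shown, and $N=\log(1/\eps)$ throughout.

\textbf{2}. The frequency set $\Xi$ is either $\sZ^d$ or $\sZ^d\setminus\{0\}$. For $\rho\ge0$, $\sA_\rho$ is the space of complex functions with frequencies in $\Xi$ and
\[
\|h\|_\rho:=\sum_\xi e^{\rho|\xi|}\,|\hat h(\xi)|<\infty .
\]
These norms are submultiplicative. The projection onto the frequencies in $\Xi_n:=\{\xi\in\Xi:|\xi|\le n\}$ is $\Pi_n$.

\textbf{3}. The functions $e_\xi(y)=\sqrt2\sin(2\pi\xi\cdot y+\pi/4)$ form a real orthonormal basis of $L^2(\sT^d)$. We identify $\Pi_nh$ with its coefficient vector in this basis. The $\ell^1$-norm of that vector equals $\|\Pi_nh\|_0$ up to a factor $\sqrt2$.

\textbf{4}. A network of depth $L$ and width $S$ has $L$ fully connected hidden layers, each with at most $S$ neurons, and an affine output layer.

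\textbf{5}. Positive constants $c,C$ may change from line to line. They depend only on the equation, the input distribution and the activation.

\subsection{The equations and the error}

Let $\fL u$ be a real polynomial, with constant coefficients, in $u$ and finitely many of its derivatives on $\sT^d$. As in \cite{yang}, time may be one of the coordinates. Fix a real constant $u_*$, put $f_*=\fL u_*$, and expand
\[
\fL(u_*+v)=f_*+\fA v+\fN(v),\qquad \fN(v)=\tfrac12\fQ(v,v)+\text{terms of degree at least }3 .
\]
Here $\fA$ is linear, with Fourier multiplier $A(\xi)$, and $\fQ$ is symmetric and bilinear.

\begin{assumption}[Well-posedness]\label{well}
For all $\xi\in\Xi$ we have $|A(\xi)|\ge c$, and $|A(\xi)|\ge c|\xi^\alpha|$ for every derivative $\partial^\alpha v$ that occurs in $\fN(v)$. If $0\notin\Xi$, then $\fN(v)$ has mean zero for every $v$.
\end{assumption}

With $U=\fA v$ and $h=f-f_*$, Eq.~\eqref{PDE} becomes
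\begin{equation}\label{fixed}
U+\fM(U)=h,\qquad \fM:=\fN\circ\fA^{-1}.
\end{equation}
By Assumption~\ref{well}, $\fM$ is a bounded polynomial map on $\sA_\rho$, uniformly in $\rho$, and it has no constant or linear term. Choose $r_*>0$ so that $\fM$ is $\frac12$-Lipschitz on the ball of radius $2r_*$. For $\|h\|_\rho<r_*$, the contraction principle gives a unique solution in that ball. It is holomorphic in $h$, is real when $h$ is real, and satisfies $\|U\|_\rho\le2\|h\|_\rho$. We set $\fG_*(f)=u_*+\fA^{-1}U$.

The second assumption says that the nonlinearity couples two solutions of the linearized equation in both directions. Given $\xi'\in\sZ^{d-1}$, put $\zeta(y')=e^{2\pi\I\xi'\cdot y'}$, with $\zeta=1$ if $d=1$. Define polynomials $a$ and $q$ by
\[
\fA(e^{sy_1}\zeta)=a(s)\,e^{sy_1}\zeta,\qquad
\fQ(e^{sy_1},e^{s'y_1}\zeta)=q(s,s')\,e^{(s+s')y_1}\zeta .
\]

\begin{assumption}[Coupling]\label{couple}
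For some $\xi'$ with $(0,\xi')\in\Xi$, the polynomial $a$ has complex roots $s_1\ne s_2$ such that
\[
a(2s_1-s_2)\,q(s_1-s_2,s_2)\ne0,\qquad a(2s_2-s_1)\,q(s_2-s_1,s_1)\ne0 .
\]
\end{assumption}

Both assumptions hold in the following examples. In each, $\nu>0$ and $s_2=-s_1\ne0$.
\begin{itemize}
\item \emph{Semilinear equations} $\fL u=-\nu\Delta u+g(u)$ in any dimension, with $g'(u_*)>0$ and $g''(u_*)\ne0$. Take $\Xi=\sZ^d$ and $\xi'=0$. Then $a=g'(u_*)-\nu s^2$ and $q=g''(u_*)$. Adding $\partial_tu$, with time as a further periodic coordinate, changes neither polynomial. The Allen--Cahn equation is the case $g(u)=u^3-u$, $u_*=1$.
\item \emph{The time-periodic Burgers equation} $\fL u=u_t+uu_x-\nu u_{xx}$, with $y=(x,t)$. Take $u_*=0$, $\Xi=\sZ^2\setminus\{0\}$ and $\xi'=1$. Then $a=2\pi\I-\nu s^2$ and $q=s+s'$.
\item \emph{The stationary Navier--Stokes equations} on $\sT^2$, written for the stream function as
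$\fL u=\nu\Delta^2u+\partial_1u\,\partial_2\Delta u-\partial_2u\,\partial_1\Delta u$.
Take $u_*=0$, $\Xi=\sZ^2\setminus\{0\}$ and $\xi'=1$. Then $a=\nu(s^2-4\pi^2)^2$ and $q=2\pi\I\,s\,(s'^2-4\pi^2-s^2)$.
\end{itemize}
Assumption~\ref{couple} excludes linear equations. It also excludes $\fL u=(1-\Delta)(u+u^2)$, whose solution operator is a linear map followed by a pointwise function.

Fix $\rho>0$ and $0<r\le r_0$, where $r_0\le1$ is a sufficiently small constant depending on the equation and on $\rho$. The input set consists of the analytic functions
\[
\fX:=\Big\{f_*+r\sum_{\xi\in\Xi}e^{-2\rho|\xi|}\,t_\xi\,e_\xi\;:\;|t_\xi|\le1\Big\},
\]
and $\mu_\fX$ is the law obtained from independent uniform $t_\xi\in[-1,1]$. The error and the physics-informed loss are
\[
\fE(\fG):=\Big(\int_\fX\|\fG(f)-\fG_*(f)\|_{L^2}^2\,\mathrm d\mu_\fX\Big)^{1/2},\qquad
L_D(\fG):=\int_\fX\|\fL\fG(f)-f\|_{L^2}^2\,\mathrm d\mu_\fX .
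\]
Whenever we use $L_D$, the trunk functions are assumed regular enough for it to be defined.

\subsection{The network class}

\begin{definition}\label{size}
A DeepONet \eqref{net} has depth $L$ and size at most $S$ if the following hold.

(i) The encoder $\fD:C^\infty(\sT^d)\to\sR^m$ is continuous and linear, and the branch $\fB:\sR^m\to\sR^p$ is a network of depth $L$ and width $S$, with $m,p\le S$.

(ii) All weights and biases of $\fB$, all entries of $\fD f$ for $f\in\fX$, and all norms $\|\fT_j\|_{L^2}$ are at most $e^S$ in absolute value.
\end{definition}

The trunk functions need not be neural networks, and their complexity is not counted. Separate branch networks for the $p$ outputs are covered by placing them side by side.

\begin{definition}\label{adm}
An activation $\sigma$ is admissible if there is $\kappa\ge1$ such that, for all $t\ge2$, the following hold on $[-e^t,e^t]$. The function $\sigma$ and its Lipschitz constant are bounded by $e^{\kappa t}$, and some real rational function of degree at most $t^\kappa$ is within $e^{-t}$ of $\sigma$.
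\end{definition}

\begin{lemma}\label{acts}
ReLU and its powers, tanh, the logistic sigmoid, softplus, SiLU and GELU are admissible.
\end{lemma}

\section{Approximation Error of Deep Branch Networks}\label{sec:upper}

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{well} holds and that $\sigma$ is $C^3$ near a point where $\sigma''\ne0$. For all sufficiently small $\eps$ there is a DeepONet of depth at most $C\log N$ and size at most $N^C$ such that
\[
\sup_{f\in\fX}\|\fG(f)-\fG_*(f)\|_{H^2}\le\eps,\qquad L_D(\fG)\le\eps^2 .
\]
Its encoder samples $f$ on a uniform grid, its trunk functions are among the $e_\xi$, and its weights are bounded by $\eps^{-C}$.
\end{theorem}

The hypothesis on $\sigma$ covers every activation in Lemma~\ref{acts} except ReLU itself. The branch network runs an inverse-free form of Newton's method \cite{hald} on a spectral discretization. Each step uses a bounded number of layers and doubles the number of correct digits. The proof is in Appendix~\ref{app:upper}.

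\section{Approximation Error at Fixed Depth}\label{sec:lower}

\begin{theorem}\label{lower}
Suppose that Assumptions~\ref{well} and~\ref{couple} hold and that $\sigma$ is admissible. There is $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $1\le L\le\frac12\log\log\log N$, then every DeepONet of depth $L$ and size at most $S$ with $\fE(\fG)\le\eps$ satisfies
\[
S\ \ge\ N^{(\log N)^{2^{-L-1}}}.
\]
For $L=1$ it satisfies the stronger bound $S\ge\exp(N^c)$. In particular, no family of bounded depth converges exponentially.
\end{theorem}

\begin{remark}
Theorems~\ref{upper} and~\ref{lower} concern the same operator and the same inputs, and neither the equation nor $\mu_\fX$ depends on $L$ or $\eps$. The upper bound is uniform in $H^2$, while the lower bound already holds on average in $L^2$. A Fourier neural operator evaluated on a grid, with trigonometric interpolation of its output, also has the form \eqref{net}. Its width is the number of channels times the number of grid points, so Theorem~\ref{lower} applies to it as well.
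\end{remark}

\begin{corollary}\label{dich}
Let $\fL u=-\Delta u+g(u)$, where $g$ is a polynomial with $\inf g'>0$. Let $\Xi=\sZ^d$ and let $u_*$ be any constant. Then tanh DeepONets of bounded depth and size $N^{O(1)}$ attain $L_D\le\eps^2$ for all small $\eps$ if and only if $g$ is affine.
\end{corollary}

The proof of Theorem~\ref{lower} has three steps. We first pass from approximating the operator to approximating one of its derivatives. We then bound the rank of the derivatives of a network. Finally, we construct directions in which the derivative of $\fG_*$ has full rank. In this section and in Appendix~\ref{app:lower},
\[
n:=\lfloor N^{1/(2d+3)}\rfloor,\qquad M:=|\Xi_n|\le(3n)^d .
\]

\subsection{Operator learning to approximation of derivatives}

Fix a complex function $\theta\in L^2(\sT^d)$, which Proposition~\ref{pde} will choose from the equation alone. Define
\[
\Phi(h):=\int_{\sT^d}\theta\,\fG_*(f_*+h)\,\mathrm dy .
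\]
This functional is bounded and holomorphic on $\{\|h\|_0<r_*\}$. Cauchy's estimate gives
\begin{equation}\label{cauchy}
|D^j\Phi(h)[h_1,\dots,h_j]|\le(Cj)^j\prod_{i}\|h_i\|_0\qquad\text{for }\|h\|_0\le r_*/2 .
\end{equation}
When a DeepONet is integrated against $\theta$, each trunk function becomes a single output weight. This is why the trunk plays no further role.

\begin{proposition}\label{jet}
Let $\sigma$ be admissible and $N$ large. Let $L\le\log\log N$, $S\le e^{\sqrt n}$ and $1\le k\le\sqrt n$. Suppose that a DeepONet of depth $L$ and size at most $S$ has $\fE(\fG)\le\eps$. Then there are a network $R:\sR^M\to\sC$ of depth $L$ and width $S$ with a rational activation, and a point $z_0$ at which no neuron meets a pole, such that
\[
\big|D^{k+1}R(z_0)[h_0,\dots,h_k]-D^{k+1}\Phi(0)[h_0,\dots,h_k]\big|\le e^{-cn}\prod_{i=0}^k\|h_i\|_0
\]
for all $h_0,\dots,h_k\in\Pi_n\sA_0$.
\end{proposition}

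Derivatives in complex directions are defined by multilinearity. The weights may be far larger than $1/\eps$, so they give no useful control of derivatives. The proof uses the degree of a rational approximation in their place.

\subsection{Derivatives of networks of fixed depth}

Fix integers $k\ge1$ and $b\ge2$. Put $w_0=0$ and, for $1\le i\le k$,
\[
w_i=\begin{cases}\lfloor b/\sqrt2\rfloor&\text{if }w_0+\dots+w_{i-1}\le0,\\ -b&\text{otherwise.}\end{cases}
\]
All partial sums lie in $[-b,b]$. Slot $i$ carries a binary string $\omega_i$ of length $|w_i|$, so slot $0$ has only one possible value.

Let $T$ be a tensor indexed by $(\omega_i)_{i\in J}$, where $J\subset\{0,\dots,k\}$. Flatten it into a matrix whose rows are indexed by the slots with $w_i>0$ and whose columns are indexed by the remaining slots. Its \emph{relative rank} \cite{lst} is
\[
\rr(T):=2^{-\frac12\sum_{i\in J}|w_i|}\operatorname{rank}(T).
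\]
Relative rank is subadditive, and it is multiplicative under tensor products on disjoint sets of slots. Since the rank is at most the smaller dimension of the matrix,
\begin{equation}\label{imb}
\rr(T)\le2^{-\frac12|\sum_{i\in J}w_i|}\le1 .
\end{equation}

\begin{proposition}\label{rank}
Let $b\ge4k$ and $\tau:=\frac12k^{2^{-L}}\ge1$. Let $R$ be a network of depth $L$ and width $S$ whose activations are smooth near the values they receive at $z_0$. For any complex directions $h_0$ and $h_{i,\omega_i}$, the tensor
$T(\omega)=D^{k+1}R(z_0)[h_0,h_{1,\omega_1},\dots,h_{k,\omega_k}]$ satisfies
\[
\rr(T)\le\big(S(k+1)^{k+1}\big)^L\,2^{-b\tau/8}.
\]
\end{proposition}

\begin{proof}
Write $\#J=|J\setminus\{0\}|$. Suppose that $I$ contains $j_+$ positive and $j_-$ negative slots, with $j=j_++j_-\ge1$ and $j^2\le k$. Since $\sqrt2$ is irrational,
\[
\Big|\frac{j_+}{\sqrt2}-j_-\Big|=\frac{|j_+^2/2-j_-^2|}{j_+/\sqrt2+j_-}\ge\frac1{2j}.
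\]
Allowing for the rounding in $w_i$ and using $b\ge4j^2$, we get
\begin{equation}\label{dioph}
\Big|\sum_{i\in I}w_i\Big|\ge\frac b{2j}-j\ge\frac b{4j}.
\end{equation}

For a scalar function $\varphi$, let $\varphi_J$ be the tensor of its mixed derivatives at $z_0$ in the directions belonging to the slots in $J$. Put $k_0=2$ and $k_\ell=\tau k_{\ell-1}^2$. Then $\tau k_\ell=(2\tau)^{2^\ell}$, so $k_L\le k$. We claim that if $\varphi$ has depth $\ell\le L$ and width $S$, and $\#J\ge k_\ell$, then
\[
\rr(\varphi_J)\le\big(S(k+1)^{k+1}\big)^\ell\,2^{-b\tau/8}.
\]
For $\ell=0$, the function $\varphi$ is affine and $\varphi_J=0$.

For $\ell\ge1$, $\varphi$ is an affine combination of at most $S$ functions $\sigma\circ\psi$, where $\psi$ has depth $\ell-1$. The chain rule gives
\[
(\sigma\circ\psi)_J=\sum_{\pi}\sigma^{(|\pi|)}(\psi(z_0))\bigotimes_{I\in\pi}\psi_I ,
\]
where $\pi$ runs over the at most $(k+1)^{k+1}$ partitions of $J$. If some block has $\#I\ge k_{\ell-1}$, apply the induction hypothesis to that block and \eqref{imb} to the others. Otherwise there are at least $k_\ell/k_{\ell-1}$ blocks with $1\le\#I<k_{\ell-1}\le\sqrt k$. By \eqref{imb} and \eqref{dioph}, the product then has relative rank at most
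\[
2^{-bk_\ell/(8k_{\ell-1}^2)}=2^{-b\tau/8}.
\]
Summing over neurons and partitions proves the claim. Take $\ell=L$ and $J=\{0,\dots,k\}$.
\end{proof}

\subsection{Derivatives of the solution operator}

For $\omega=(\omega_1,\dots,\omega_k)$, concatenate in order the strings in the positive slots, and separately those in the negative slots. Put $P(\omega)=1$ if the shorter concatenation is a prefix of the longer one, and $P(\omega)=0$ otherwise. This is the tensor of the word polynomial of \cite{lst}.

Let $w^+$ and $w^-$ be the lengths of the two concatenations, so $|w^+-w^-|\le b$. Pair each short string with its extension by zeros. This shows that
\begin{equation}\label{ident}
\text{the flattening of $P$ contains an identity submatrix of order }2^{\min(w^+,w^-)}.
\end{equation}

\begin{proposition}\label{pde}
Under Assumptions~\ref{well} and~\ref{couple}, there is $\theta\in L^2(\sT^d)$ with the following property. Let $k\ge3$ be a power of $3$, let $b\ge2$, and put $K=(10\cdot4^b)^{\log_3k}$. Then there are smooth functions $h_0,h_{i,\omega_i}\in\sA_0$ such that
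\[
D^{k+1}\Phi(0)[h_0,h_{1,\omega_1},\dots,h_{k,\omega_k}]=P(\omega)\qquad\text{for all }\omega .
\]
For $n\ge|\xi'|$, each of these functions $h$ satisfies
\[
\|h\|_0\le K^C,\qquad\|h-\Pi_nh\|_0\le K^Ce^{-c\sqrt{n/K}} .
\]
\end{proposition}

The construction places $K$ thin scatterers in a row. Each one acts on the amplitudes of $e^{s_1y_1}$ and $e^{s_2y_1}$ by an elementary $2\times2$ matrix. Placing scatterers one after another adds polynomials, and forming commutators multiplies them. The PDE thus produces $P$ at a cost $\log K=O(b\log k)$, whereas Proposition~\ref{rank} forces $\log S$ to be at least of order $bk^{2^{-L}}/L$. The gap between these two quantities gives the theorem.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $N$ be large. We may assume $S\le e^{\sqrt n}$, since otherwise both bounds hold. Consider $k,b$ as in Proposition~\ref{pde} with $K\le n^{1/8}$. Then $k\le n^{1/8}$ and $2^b\le n$. Take $R$ and $z_0$ from Proposition~\ref{jet}, and put
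\[
T(\omega)=D^{k+1}R(z_0)[\Pi_nh_0,\Pi_nh_{1,\omega_1},\dots,\Pi_nh_{k,\omega_k}].
\]
Propositions~\ref{jet} and~\ref{pde}, with \eqref{cauchy} to remove the projections, give
\[
\max_\omega|T(\omega)-P(\omega)|\le n^{C(k+1)}e^{-cn^{1/4}}<2^{-kb}.
\]
The submatrix in \eqref{ident} has order at most $2^{kb}$. The corresponding submatrix of $T$ is therefore strictly diagonally dominant, and
\begin{equation}\label{full}
\operatorname{rank}(T)\ge2^{\min(w^+,w^-)},\qquad\rr(T)\ge2^{-b/2}.
\end{equation}

If $L=1$, each neuron contributes a matrix of rank at most one, so $\operatorname{rank}(T)\le S$. Take $b=2$ and the largest $k$ with $K\le n^{1/8}$. Then $k\ge N^c$, and \eqref{full} gives $S\ge2^{k/2-1}$.

For general $L$, put $\lambda=\log n$, which is comparable to $\log N$. Let $k$ be the largest power of $3$ not exceeding $\lambda^{3/4}$, and let $b=\lfloor\lambda/(40\log_3k)\rfloor$. Then $b\ge4k$ and $\log K\le3b\log_3k\le\lambda/8$. Our restriction on $L$ gives $2^L\le(\log\log N)^{1/2}$, and hence
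\begin{equation}\label{slack}
\lambda^{2^{-L}/4}\ge\exp\big(c\sqrt{\log\log N}\big).
\end{equation}
In particular $\tau=\frac12k^{2^{-L}}\ge8$. Comparing \eqref{full} with Proposition~\ref{rank}, we find
\[
L\log_2\big(S(k+1)^{k+1}\big)\ge\frac{b\tau}8-\frac b2\ge\frac{b\tau}{16}.
\]
Since $(k+1)\log(k+1)\le\lambda$, it follows that
\[
\log S\ge\frac{c\,\lambda^{1+\frac34 2^{-L}}}{L\log\lambda}-\lambda\ge(\log N)^{1+2^{-L-1}}.
\]
The last inequality uses \eqref{slack} and holds for large $N$, uniformly in the stated range of $L$.
\end{proof}

\section{Conclusion}\label{sec:con}

For a broad class of nonlinear PDEs, DeepONet can converge exponentially only if the depth of its branch network grows with the accuracy. Neither the trunk nor the encoder can make up for missing depth. In the regime of high accuracy, this proves the asymmetry between branch and trunk that was proposed in \cite{yang}.

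The bounds do not match. For $L\ge2$ the separation is superpolynomial, and we have not shown it to be exponential. The least depth that allows size $N^{O(1)}$ is located only between $\frac12\log\log\log N$ and $C\log N$. The weakness of the lower bounds is inherited from the rank method of \cite{lst}.

Three further questions remain. First, the bound $e^S$ on the weights is used only to replace the activation by a rational function, and we do not know how to remove it for tanh. Second, we treated periodic problems with the source term as input; initial value problems and other boundary conditions need their own version of Proposition~\ref{pde}. Third, our lower bound concerns analytic inputs and gives no separation of algebraic rates on Sobolev balls.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{upper}]
In this proof $n=\lceil C_1N\rceil$ and $\eta=e^{-\rho n}$, where $C_1$ is a large constant.

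\emph{Discretization.} Let $h=f-f_*$. Interpolate $h$ by a trigonometric polynomial on the uniform grid with $(2n+1)^d$ points, remove the mean if $0\notin\Xi$, and call the result $\tilde h$. It is an affine function of the grid values of $f$. The aliasing formula gives $\|\tilde h\|_0\le\|h\|_0$ and $\|\tilde h-\Pi_nh\|_0\le C\eta$. On the real functions in $\Pi_n\sA_0$, define
\[
\Psi(V)=V+\Pi_n\fM(V)-\tilde h .
\]
By contraction, $\Psi$ has a zero $V_*$ with $\|V_*\|_0\le2\|h\|_0$. Projecting \eqref{fixed} and subtracting gives
\[
\|V_*-U\|_0\le\|U-\Pi_nU\|_0+\tfrac12\|V_*-U\|_0+\|\tilde h-\Pi_nh\|_0 ,
\]
so $\|V_*-U\|_0\le C\eta$.

\emph{Iteration.} Let $Y_*=\Psi'(V_*)^{-1}$, whose operator norm is at most $2$. Starting from $V_0=0$ and $Y_0=I$, set
\[
V_{j+1}=V_j-Y_j\Psi(V_j),\qquad Y_{j+1}=2Y_j-Y_j\Psi'(V_{j+1})Y_j .
\]
Let $\epsilon_j=\max\{\|V_j-V_*\|_0,\|Y_j-Y_*\|\}$. If $\epsilon_j\le1$, then
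\begin{align*}
V_{j+1}-V_*&=(Y_*-Y_j)\Psi'(V_*)(V_j-V_*)+O(\epsilon_j^2),\\
Y_{j+1}-Y_*&=-(Y_j-Y_*)\Psi'(V_*)(Y_j-Y_*)+O(\|V_{j+1}-V_*\|_0),
\end{align*}
with constants independent of $n$. Suppose that each step is computed with an additional error of at most $\eta$. Then $\epsilon_{j+1}\le C_0\epsilon_j^2+\eta$ for some $C_0\ge1$. Since $\epsilon_0\le C\|h\|_0$, we can choose $r_0$ so that $2C_0\epsilon_0\le\frac12$. Induction gives
\[
2C_0\epsilon_j\le\max\{2^{-2^j},4C_0\eta\}.
\]
After $O(\log N)$ steps, $\epsilon_j\le2\eta$.

\emph{Realization.} One step is a polynomial map of bounded degree in the $O(n^{2d})$ bounded coordinates of $(\tilde h,V_j,Y_j)$. It has at most $n^C$ monomials, with coefficients at most $n^C$. If $\sigma$ is $C^3$ near $t_0$ and $\sigma''(t_0)\ne0$, then for bounded $x$,
\[
\frac{\sigma(t_0+\vartheta x)+\sigma(t_0-\vartheta x)-2\sigma(t_0)}{\vartheta^2\sigma''(t_0)}=x^2+O(\vartheta).
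\]
The identity $4xx'=(x+x')^2-(x-x')^2$ gives products, and $x'=1$ gives copies. Take $\vartheta=\eta^2$. Then one step is computed by a bounded number of layers of width $n^C$, with weights at most $\eps^{-C}$. Its error, including the accumulated error in the copy of $\tilde h$, is at most $n^C\vartheta\le\eta$.

The output layer returns the coefficients of $u_*+\fA^{-1}V_j$ in the basis $e_\xi$. For any fixed $l$, the resulting error in $C^l(\sT^d)$ is at most $Cn^l\eta+Ce^{-\rho n/2}$. Take $l\ge2$ at least as large as the order of $\fL$, and then take $C_1$ large. Both estimates of the theorem follow.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{acts}}

The growth conditions are immediate. We use Newman's theorem \cite{newman}: for every $j$, some rational function of degree at most $j$ is within $Ce^{-c\sqrt j}$ of $|x|$ on $[-1,1]$. After rescaling, this treats $\max(x,0)^l=x^{l-1}(x+|x|)/2$.

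Each remaining activation is holomorphic with at most linear growth in the strip $|\operatorname{Im}x|<1$. On each half-line it is within $Ce^{-|x|/2}$ of an affine function. On each unit interval with integer endpoints in $[-Ct,Ct]$, approximate it by a polynomial of degree $O(t)$ that matches it at the endpoints. Continue affinely outside, with the asymptotic slopes. This gives a continuous piecewise polynomial with error at most $e^{-t}/2$. It can be written as
\[
\pi(x)+\sum_{|j|\le Ct}\pi_j(x)\,|x-j|,
\]
where the polynomials have degree $O(t)$ and are bounded by $e^{Ct^2}$ on $[-e^t,e^t]$. Replace each absolute value by a Newman approximation of degree $O(t^4)$. The result has degree $O(t^5)$ and error at most $e^{-t}$. \qed

\subsection{Proof of Proposition~\ref{jet}}

\subsubsection{Preliminaries}

\begin{lemma}\label{markov}
Let $Z=[-\delta,\delta]^M$. Let $Q_0,Q_1$ be complex polynomials of degree at most $D\ge1$, where $Q_0$ has no zero on $Z$. If the mean of $|Q_1/Q_0|^2$ over $Z$ is at most $\eta^2$, then there is $z_0\in Z$ such that, for every multi-index $\alpha$,
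\[
|\partial^\alpha(Q_1/Q_0)(z_0)|\le2\,\alpha!\,(D+1)^M\,(4MD^2/\delta)^{|\alpha|}\,\eta .
\]
\end{lemma}

\begin{proof}
Choose $z_0$ to maximize $|Q_0|$ on $Z$, and normalize the maximum to $1$. Then the mean of $|Q_1|^2$ is at most $\eta^2$. Expand $Q_1$ in products of orthonormal Legendre polynomials. The Cauchy--Schwarz inequality and $\sum_{j\le D}(2j+1)=(D+1)^2$ give $\max_Z|Q_1|\le(D+1)^M\eta$.

By Markov's inequality, a polynomial $Q$ of degree at most $D$ satisfies $|\partial^\alpha Q|\le(D^2/\delta)^{|\alpha|}\max_Z|Q|$ on $Z$. On the complex polydisc of radius $\delta/(4MD^2)$ about $z_0$, its Taylor series therefore gives
\[
|Q(z)-Q(z_0)|\le(e^{1/4}-1)\max_Z|Q|\le0.3\max_Z|Q| .
\]
Hence $|Q_1/Q_0|\le2(D+1)^M\eta$ on this polydisc. Cauchy's estimate completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{jet}}

\emph{Restriction to a small cube.} Let $\delta=\exp(-n^{d+2})$ and $Z=[-\delta,\delta]^M$. Write $f-f_*=z+h^\sharp$, where $z=\Pi_n(f-f_*)$. Under $\mu_\fX$, the two parts are independent. The coordinates of $z$ are independent and uniform on intervals that have length at most $2$ and contain $[-\delta,\delta]$. Thus $z\in Z$ with probability at least $\delta^M$, and $z$ is uniform on $Z$ given this event. Also $\|h^\sharp\|_0\le Ce^{-\rho n}$.

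By Fubini's theorem, we can fix $h^\sharp$ so that
\[
\widetilde R(z):=\int\theta\,\fG(f_*+h^\sharp+z)\,\mathrm dy
\]
is within $C\eps\delta^{-M/2}$ of $\Phi(h^\sharp+z)$ in root mean square over $Z$. Since $\fD$ is linear, $\widetilde R$ is a network in $z$ of depth $L$ and width $S$, with complex output weights.

\emph{Rational approximation.} The inputs to the first hidden layer are at most $e^{3S}$ in absolute value. If the inputs to one layer are bounded by $e^{t'}$ with $t'\ge2$, then the inputs to the next are bounded by $e^{\kappa t'+2S}$. So all these inputs are bounded by $\exp(C^LS)$, and so is the Lipschitz constant of $\sigma$ within distance one of them. By induction over the layers, an error $e^{-t}$ in each activation changes every later value by at most $\exp(C_2^LS-t)$, provided $t\ge C_2^LS$, where $C_2$ is a large constant.

Take $t=C_2^LS+N$, and replace $\sigma$ by its rational approximation from Definition~\ref{adm}. We obtain a network $R$ with $|R-\widetilde R|\le\eps$ on $Z$, and none of its neurons meets a pole on $Z$. Putting the neurons of a layer over a common denominator multiplies the degree by at most $St^\kappa$. Thus $R$ is a quotient of polynomials of degree at most $(St^\kappa)^L$, and its denominator has no zero on $Z$. For large $N$, the number $D:=\lceil(St^\kappa)^L\rceil+k+1$ satisfies
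\[
\log(D+1)\le CL(\sqrt n+L+\log N)\le n .
\]

\emph{Comparison of derivatives.} Let $H$ be the Taylor polynomial of degree $k+1$ of $z\mapsto\Phi(h^\sharp+z)$ at $0$. By holomorphy, its remainder on $Z$ is at most $(CM\delta)^{k+2}$. Since $N\ge n^{2d+3}$ and $M\le(3n)^d$, we also have $C\eps\delta^{-M/2}\le\delta^{k+2}$ for large $N$. Hence the root mean square of $R-H$ over $Z$ is at most $(CM\delta)^{k+2}$.

Apply Lemma~\ref{markov} to $R-H$. At some $z_0\in Z$, every partial derivative of $R-H$ of order $k+1$ is bounded by
\[
2(k+1)!\,(D+1)^M(4MD^2/\delta)^{k+1}(CM\delta)^{k+2}\le\delta\exp(Cn^{d+1})\le e^{-n}.
\]
The derivative $D^{k+1}H$ is constant and equals the restriction of $D^{k+1}\Phi(h^\sharp)$ to $\Pi_n\sA_0$. By \eqref{cauchy}, this differs in norm from $D^{k+1}\Phi(0)$ by at most $(Ck)^{k+2}e^{-\rho n}$. Expand the directions $h_i$ in the basis $e_\xi$, which costs a factor $2^{(k+1)/2}$. Since $k\le\sqrt n$, the proposition follows. \qed

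\subsection{Proof of Proposition~\ref{pde}}

\subsubsection{Matrix products and commutators}

Introduce a variable $x_0$ for slot $0$, and a variable $x_{i,\omega_i}$ for each string in each slot $i\ge1$. Let $\mathfrak R$ be the algebra of complex polynomials in these variables, modulo all products of two variables from the same slot, squares included. Put
\[
P(x)=\sum_\omega P(\omega)\,x_{1,\omega_1}\cdots x_{k,\omega_k},\qquad
E_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad E_-=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\]

\begin{lemma}\label{comm}
There are matrices $X_j\in\{E_+,E_-\}$ and linear forms $\ell_j$, each in the variables of a single slot $i\ge1$ and with coefficients in $[-1,1]$, such that
\[
(I+\ell_KX_K)\cdots(I+\ell_1X_1)=I+P(x)E_+\qquad\text{over }\mathfrak R .
\]
\end{lemma}

\begin{proof}
The prefix condition can be checked by reading $\omega_1,\omega_2,\dots$ in order and storing the part of the longer concatenation that is not yet matched. After slot $i$, this part has $|w_1+\dots+w_i|\le b$ bits. Let $W_i$ be the transition matrix: its entry for a pair of stored strings is the sum of those $x_{i,\omega_i}$ that lead from the first to the second without a mismatch. Merge all final states into one. Then $P(x)=W_1\cdots W_k$, and each $W_i$ has at most $2^b$ rows and columns.

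We prove the following by induction on $j$. If $\pi$ is an entry of a product of $3^j$ consecutive matrices $W_i$ and $\gamma\in[-1,1]$, then each of $I+\gamma\pi E_\pm$ is a product of at most $(10\cdot4^b)^j$ factors of the required form. The case $j=0$ is immediate.

For $j\ge1$, $\pi$ is a sum of at most $4^b$ terms $\pi_1\pi_2\pi_3$, where $\pi_1,\pi_2,\pi_3$ are entries of the three thirds of the product. The product of any two such terms vanishes in $\mathfrak R$. Hence $I+\gamma\pi E_\pm$ is the product of the matrices $I+\gamma\pi_1\pi_2\pi_3E_\pm$.

Write $\langle A,B\rangle=ABA^{-1}B^{-1}$. If $\alpha,\beta\in\mathfrak R$ and $\alpha^2=\beta^2=0$, direct expansion gives
\[
(I+\alpha X)^{-1}=I-\alpha X,\qquad\langle I+\alpha X,\,I+\beta Y\rangle=I+\alpha\beta[X,Y].
\]
Since $[[E_\pm,E_\mp],E_\pm]=2E_\pm$, we obtain
\[
I+\gamma\pi_1\pi_2\pi_3E_\pm=\Big\langle\big\langle I+\tfrac\gamma2\pi_1E_\pm,\;I+\pi_2E_\mp\big\rangle,\;I+\pi_3E_\pm\Big\rangle .
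\]
The right side has ten factors, each covered by the induction hypothesis. This completes the induction. Padding with $\ell_j=0$ gives exactly $K$ factors.
\end{proof}

\subsubsection{One scatterer}

From now on we write $y$ for $y_1$ and $\partial$ for $\partial_{y_1}$. For functions $\psi,v$ of $y$,
\[
\fA(v\zeta)=\zeta\,a(\partial)v,\qquad\fQ(\psi,v\zeta)=\zeta\,q[\psi,v],
\]
where $q[\psi,v]=\sum q_{ll'}\psi^{(l)}v^{(l')}$ if $q(s,s')=\sum q_{ll'}s^ls'^{l'}$. Put $\varphi_i=e^{s_iy}$ for $i=1,2$, so that $a(\partial)\varphi_i=0$.

Fix a smooth function $\beta$, supported in $(0,1)$ and of integral one, with the Gevrey bounds $\|\beta^{(l)}\|_\infty\le C^{l+1}(l!)^2$. Divide $[0,\frac14]$ into $K$ equal intervals $J_1,\dots,J_K$, numbered from left to right.

\begin{lemma}\label{scatter}
For every $j\le K$ and $X\in\{E_+,E_-\}$, there are smooth functions $\psi,\eta_1,\eta_2$ on $\sR$ with the following properties.

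(i) $\psi$ is supported inside $J_j$, has integral zero, and satisfies $\|\psi^{(l)}\|_\infty\le K^C(CK)^l(l!)^2$ for all $l$.

(ii) $a(\partial)\eta_i+q[\psi,\varphi_i]=0$ for $i=1,2$.

(iii) $\eta_i=0$ to the left of $J_j$, and $\eta_i=X_{1i}\varphi_1+X_{2i}\varphi_2$ to the right of $J_j$.
\end{lemma}

\begin{proof}
Let $X=E_+$. The other case follows by exchanging the indices $1$ and $2$. By Assumption~\ref{couple}, $\gamma:=a(2s_1-s_2)\,q(s_1-s_2,s_2)$ is nonzero. Define
\[
B(y)=\gamma^{-1}e^{(s_1-s_2)y}\int_{-\infty}^{4Ky-j+1}\beta(t)\,\mathrm dt .
\]
This function vanishes to the left of $J_j$ and equals $\gamma^{-1}e^{(s_1-s_2)y}$ to the right. Put
\begin{gather*}
\psi=-a(\partial+s_1)\,a(\partial+s_2)B,\\
\eta_1=\varphi_1\,q(\partial,s_1)\,a(\partial+s_2)B,\qquad
\eta_2=\varphi_2\,q(\partial,s_2)\,a(\partial+s_1)B .
\end{gather*}
Because $a(s_1)=0$, the function $a(\partial+s_2)B$ is supported inside $J_j$, and the operator $a(\partial+s_1)$ has no term of order zero. So $\psi$ is supported inside $J_j$ and has integral zero. Its derivative bounds follow from those of $\beta$. This proves (i).

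Property (ii) follows from the identities
\[
a(\partial)(\varphi_iv)=\varphi_i\,a(\partial+s_i)v,\qquad q[\psi,\varphi_i]=\varphi_i\,q(\partial,s_i)\psi .
\]
To the right of $J_j$ we have $\eta_1=0$ and $\eta_2=\gamma^{-1}q(s_1-s_2,s_2)\,a(2s_1-s_2)\,\varphi_1=\varphi_1$. This proves (iii).
\end{proof}

\subsubsection{Proof of Proposition~\ref{pde}}

\emph{A row of scatterers.} Take $\ell_j,X_j$ from Lemma~\ref{comm}, and the corresponding $\psi_j,\eta_{j,i}$ from Lemma~\ref{scatter}. Define the $\mathfrak R$-valued function
\[
\phi=\sum_{j=1}^K\ell_j(x)\,\psi_j(y).
\]
The supports are disjoint and $\ell_j^2=0$. Hence every product of two derivatives of $\phi$, of any orders including zero, vanishes. Also $P(x)\phi=0$.

Put $c^0=(0,1)^\top$ and $c^j=(I+\ell_jX_j)c^{j-1}$, and define
\[
v=\varphi_2+\sum_{j=1}^K\ell_j\big(c_1^{j-1}\eta_{j,1}+c_2^{j-1}\eta_{j,2}\big).
\]
By Lemma~\ref{scatter}(iii) and induction, $v=\sum_ic_i^{j-1}(\varphi_i+\ell_j\eta_{j,i})$ on $J_j$. Lemma~\ref{scatter}(ii) and $\ell_j^2=0$ then give
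\[
a(\partial)v+q[\phi,v]=0\quad\text{on }\sR .
\]
Moreover $v=\varphi_2$ for $y\le0$, and Lemma~\ref{comm} gives $v=\varphi_2+P(x)\varphi_1$ for $y\ge\frac14$.

\emph{Periodization.} Fix a cutoff $\chi$ that is supported in $(-\frac14,\frac12)$, equals one near $[0,\frac14]$, and satisfies the same Gevrey bounds as $\beta$. Put
\[
g_0=a(\partial)(\chi\varphi_2),\qquad g_1=\mathbf 1_{\{y>1/4\}}\,a(\partial)(\chi\varphi_1).
\]
Both functions are smooth, and
\[
a(\partial)(\chi v)+q[\phi,\chi v]=g_0+P(x)g_1 .
\]
Regard these compactly supported functions as functions on $\sT$. Since $(l,\xi')\in\Xi$ for all $l\in\sZ$, Assumption~\ref{well} gives a smooth periodic function $v_1$ with $a(\partial)v_1=g_1$. Define
\[
u=u_*+\phi+x_0\big(\chi v-P(x)v_1\big)\zeta .
\]
In the expansion of $\fL u$, every term with two factors of $\phi$ or two factors of $x_0$ vanishes. The only nonlinear term that survives is $x_0\zeta\,q[\phi,\chi v]$. Therefore
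\begin{equation}\label{formal}
\fL u=f_*+x_0g_0\zeta+\fA\phi=:f_*+x_0h_0+\sum_{i,\omega_i}x_{i,\omega_i}h_{i,\omega_i}.
\end{equation}
The right side is affine in $x$, and this defines the directions in the proposition. All coefficients of $u-u_*$ have their frequencies in $\Xi$.

\emph{Identification of the derivative.} Apply $\fG_*$ to the right side of \eqref{formal} for small complex $x$, expand in $x$, and reduce the Taylor series to $\mathfrak R$. This gives another solution of \eqref{formal} with constant term $u_*$. The two solutions agree. Indeed, the equation determines $\fA$ of the part of degree $j$ from the parts of lower degree, and $\fA$ is injective on functions with frequencies in $\Xi$. Consequently, the coefficient of $x_0x_{1,\omega_1}\cdots x_{k,\omega_k}$ in $u$ is
\[
D^{k+1}\fG_*(f_*)[h_0,h_{1,\omega_1},\dots,h_{k,\omega_k}].
\]
For $\frac12<y<\frac34$, both $\phi$ and $\chi$ vanish, so this coefficient equals $-P(\omega)v_1\zeta$.

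We claim that $v_1$ is not identically zero on $(\frac12,\frac34)$. Suppose that it is. The function $g_1$ vanishes on $[\frac12,\frac54]$, so uniqueness for linear ordinary differential equations gives $v_1=0$ there. By periodicity, $v_1(\frac14)=0$. On $[\frac14,\frac34]$, however, $v_1$ and $\chi\varphi_1$ solve the same equation, and they agree on $(\frac12,\frac34)$. Hence $v_1(\frac14)=\varphi_1(\frac14)\ne0$, a contradiction.

We may therefore set
\[
\theta=-\,\mathbf 1_{(1/2,\,3/4)}(y)\;\overline{v_1\zeta}\;\big/\;\|v_1\|^2_{L^2(1/2,\,3/4)} .
\]
This function does not depend on $k$ or $b$, and it gives the required identity for $D^{k+1}\Phi(0)$.

\emph{Fourier bounds.} Each direction $h$ has its frequencies on one of the lines $\sZ\times\{0\}$ and $\sZ\times\{\xi'\}$. It satisfies $\|\partial^lh\|_\infty\le K^C(CK)^l(l!)^2$ for all $l$. Integrating by parts $\lfloor c\sqrt{|\xi_1|/K}\rfloor$ times gives
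\[
|\hat h(\xi)|\le K^Ce^{-c\sqrt{|\xi_1|/K}} .
\]
Summing over $\xi_1$ proves both bounds. \qed

\subsection{Proof of Corollary~\ref{dich}}

If $g$ is affine, then $\fM=0$. The construction in Appendix~\ref{app:upper} needs no iteration and has bounded depth.

Suppose that $g$ is not affine. Testing the difference of two equations with $u_1-u_2$ gives
\[
(\inf g')\,\|u_1-u_2\|_{L^2}\le\|\fL u_1-\fL u_2\|_{L^2}.
\]
So real solutions are unique, and $\fE(\fG)^2\le CL_D(\fG)$. Choose a constant $u_0$ with $g''(u_0)\ne0$ and $|g(u_0)-f_*|<r$. Assumptions~\ref{well} and~\ref{couple} hold at $u_0$.

Run the proof of Theorem~\ref{lower} with the base point $(u_0,g(u_0))$ and the original measure $\mu_\fX$. The only change is that the zero-frequency coordinate is now uniform on an interval that is not centered at $0$. This interval still contains $[-\delta,\delta]$ for large $N$, which is all that Proposition~\ref{jet} uses. Thus bounded depth forces a size that is superpolynomial in $N$. \qed

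\end{document}
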